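\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Learning-Augmented Binary Search Trees Below the Entropy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Luo and Woodruff showed that if the frequency ranks of the keys form a random permutation, then a treap with predicted frequencies as priorities holds the key of rank $i$ at expected depth $2H_i-1\approx 1.39\log_2 i$. The strongest general guarantees we know for other trees have the form $\log_2(1/p_i)+O(1)$, where $p_i$ is the predicted probability of the key. We determine the best possible depth in their model up to an additive constant. We construct a tree in which the key of rank $i$ has expected depth at most $\frac12\log_2(i/p_i)+6$, and we prove a matching lower bound for all binary search trees. With predicted ranks alone, the optimal depth is $\log_2 i+(\frac12+o(1))\log_2\log_2 i$. As a consequence, for every distribution, the expected cost of Knuth's optimal tree on randomly ordered keys is, up to an additive constant, halfway between the entropy and the expected logarithm of the rank. Our tree retains the classical guarantee on every key order, and it has dynamic versions with $O(\log n)$ expected update time.
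\end{abstract}

\section{Introduction}

A search tree that is told how often its keys will be requested can keep the popular ones near the root. Lin, Luo and Woodruff~\cite{LLW} do this by using the predictions as the priorities of a treap. Their main theorem assumes that the ranks of the keys are a random permutation, and shows that the item $e_i$ of rank $i$ then has expected depth $2H_i-1$, where $H_i$ is the $i$th harmonic number.

Subsequent work obtained search cost $O(\log(1/p_i))$ for an item of predicted probability $p_i$, on every key order~\cite{Cao,ZKH,Fu}. The benchmark for these results is the classical bound $\log(1/p_i)+O(1)$~\cite{Meh75,Meh77,GILMN}, whose average is the entropy. Entropy, however, is not a lower bound for trees that store keys in internal nodes. We show that in the model of~\cite{LLW} the right quantity is
\[
\tfrac12\log i+\tfrac12\log(1/p_i).
\]
Since $i\le 1/p_i$, this is never larger than $\log(1/p_i)$, and it can be smaller by an unbounded amount for all $i$ at once. Our contributions are as follows.
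\begin{itemize}
\item We introduce the \emph{rounded treap}. Under a random rank ordering, $e_i$ has expected depth at most $\frac12\log(i/p_i)+6$. On every ordering its depth is at most $\min\{\log(1/p_i),\log n\}+4$, with probability one (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound that applies to every way of choosing a tree (Theorem~\ref{thm:lower}). It follows that the optimal tree has expected cost $\frac12\sum_i p_i\log(i/p_i)\pm O(1)$ for every distribution (Theorem~\ref{thm:opt}).
\item With a rank oracle, we replace $2H_i-1$ by $\log i+\frac12\log\log i+O(\log\log\log i)$. Neither coefficient, $1$ or $\frac12$, can be lowered (Corollary~\ref{cor:rank}).
\item The rounded treap can be stored implicitly, with $O(\log n)$ expected update time and no increase in comparisons, at the price of extra arithmetic during a search. For any integer $B\ge2$, a variant can be stored as an ordinary pointer tree, with $O(B\log n)$ expected update time and $3\log_B i+3$ added to the bound on expected depth (Theorems~\ref{thm:explicit} and~\ref{thm:implicit}).
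\end{itemize}

\subsection{Motivation for Rounded Treaps}

A search tree can be described by order-preserving labels in $(0,1)$, where a label of $k$ bits corresponds to depth $k$. Imagine labeling the items in order of rank. Item $e_j$ falls in a gap of length about $1/j$, and we want to find a short label for it within an $\eps_j$ fraction of that gap. Its depth will then be about $\log(j/\eps_j)$.

The classical method reserves this fraction for $e_j$. Every later item in the gap then pays about $\eps_j$ extra levels. A later item lies in the gap with probability about $1/j$, so the total payment is bounded when $\sum_j\eps_j/j\le 1$. The choice $\eps_j=jp_j$ gives depth $\log(1/p_j)$.

We instead move the label of $e_j$ to a nearby short binary fraction, left or right at random and without bias. What one side loses, the other gains. The first-order effects cancel, and later items pay only about $\eps_j^2$. We can now afford $\eps_j=\sqrt{jp_j}$, which gives depth $\frac12\log(j/p_j)$. The lower bound shows that this quadratic payment is unavoidable, even if all the labels are chosen together.

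\subsection{Related Work}

Cao et al.~\cite{Cao} obtain expected depth $O(\log(1/p_i))$ by dividing the treap priorities into tiers. The weighted treaps of Seidel and Aragon~\cite{SA} satisfy a bound of the same form. Zeynali, Kamali and Hajiesmaili~\cite{ZKH} and Fu et al.~\cite{Fu} give skip lists that also guarantee $O(\log n)$ cost under bad predictions. The bound in~\cite{Fu} is $2\min\{\log(1/p_i),\log n\}+O(1)$. Golin et al.~\cite{GILMN} maintain depth $\min\{\log(1/p_i),\log n\}+O(1)$ in a leaf-oriented tree under unit weight changes. Dinitz et al.~\cite{Dinitz} and Dong~\cite{Dong} measure prediction error by the earth mover's distance; for exact predictions their guarantees are entropy bounds. None of these results assumes a random ordering, and none of the guarantees goes below the entropy.

Knuth~\cite{Knuth} computes the optimal static tree in quadratic time. If the entropy is $\Ent$, its cost lies between $\Ent-\log(\Ent+1)-O(1)$ and $\Ent+1$~\cite{Bayer,Meh77}. Thus any saving over the entropy in average cost is a second-order term. Allen~\cite{Allen} showed that the optimal cost depends substantially on the order of the keys, and that common nearly optimal trees are not within an additive constant of it. Karpinski, Larmore and Rytter~\cite{KLR} studied the construction time for randomly permuted weights. We know of no earlier determination of the cost for random orders up to an additive constant.

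We use several existing ideas. Labeling keys by short binary fractions goes back to Gilbert and Moore~\cite{GM}. Lemma~\ref{lem:build} is a variant of Mehlhorn's bisection rule~\cite{Meh77}, implemented with Fredman's search~\cite{Fredman}. Cutting a treap into tiers that are restructured separately appears in~\cite{Cao}, and adding a uniform term to the weights to limit the height appears in~\cite{GILMN}. Our weights for ranks are of the kind used in unbounded search~\cite{BY}. Lemma~\ref{lem:budget} resembles the Pythagorean estimate behind Jones's traveling salesman theorem~\cite{Jones}.

\section{Preliminaries}

Logarithms are base $2$. The items $e_1,\dots,e_n$ have distinct keys. An oracle assigns them weights $w_1\ge\dots\ge w_n>0$ of total $W$, with ties broken by a fixed rule that ignores the keys. We call $i$ the \emph{rank} of $e_i$. A search tree stores one item per node and its root has depth $1$, so the depth $d(x)$ is the number of three-way comparisons needed to find $x$. In running times, arithmetic, floors, integer logarithms and drawing a uniform real have unit cost.

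\textbf{Random Rank Ordering:} As in~\cite{LLW}, this means that the weights are fixed and all $n!$ key orders are equally likely. For a sequence of updates, the items, weights and operations are fixed in advance, and the keys of all items that occur are in uniformly random order.

\textbf{Learned Treaps:} The learned treap $R$ is the search tree in which ranks increase along every downward path. We attach a \emph{leaf} in place of each missing child. For an item or leaf $v$, let $s_v$ be the number of leaves in its subtree and $W_v$ the total weight of the $s_v-1$ items there. For an item $x$ with children $x_L,x_R$, put
\[
u_x=s_{x_L}/s_x,\qquad \kappa_x=\min\{u_x,1-u_x\}.
\]
For $j<i$, item $e_j$ is an ancestor of $e_i$ exactly when their keys are adjacent among those of $e_1,\dots,e_j,e_i$. Under a random rank ordering, $R$ has expected height $O(\log n)$~\cite{SA}.

Permuting the keys among the items of a subtree changes nothing in $R$ outside that subtree. Hence, given the outside and the set of items inside, the subtree is again a learned treap with a random rank ordering. We refer to this as \emph{subtree symmetry}.

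\begin{lemma}\label{lem:random}
Under a random rank ordering:
\begin{enumerate}
\item[(a)] $\E[s_{e_j}]=2(n+1)/(j+1)$, and $\E\big[\mathbf 1\{e_j\text{ is an ancestor of }e_i\}\,(n+1)/s_{e_j}\big]\le1$ for $j<i$;
\item[(b)] $\E[(n+1)/s_{e_i}]\le i$;
\item[(c)] $\E[\log(1/\kappa_{e_i})]\le 1+\log\mathrm e<2.5$;
\item[(d)] for an integer $t\ge1$, the expected number of items with $s_x\ge t$ is at most $2(n+1)/t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each of the $n-j$ later items is a descendant of $e_j$ with probability $2/(j+1)$, which gives the first formula. Given $s=s_{e_j}$, by symmetry each is a descendant with probability $(s-2)/(n-j)$. The second expectation therefore equals $\frac{n+1}{n-j}\E[1-2/s]$, which is at most $\frac{n+1}{n-j}(1-2/\E s)=1$.

(b) Fix the positions of $e_1,\dots,e_{i-1}$. They divide the leaves into $i$ groups, of sizes $t_1+\dots+t_i=n+1$. Item $e_i$ falls in group $k$ with probability $(t_k-1)/(n+1-i)$, and then $s_{e_i}=t_k$. Since $\sum_k1/t_k\ge i^2/(n+1)$, the expectation of $1/s_{e_i}$ is $(i-\sum_k1/t_k)/(n+1-i)\le i/(n+1)$.

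(c) Let $x=e_i$ and condition on $s_x=s$. By subtree symmetry, $s_{x_L}-1$ is uniform on $\{0,\dots,s-2\}$. We may generate it as a binomial variable with $s-2$ trials and a uniform success probability $U$. Then $u_x=\E[U\mid s_{x_L}]$. The function $u\mapsto-\log\min\{u,1-u\}$ is convex and has mean $1+\log\mathrm e$ at $U$, so Jensen's inequality gives the claim.

(d) For $2\le k\le n$, a run of $k-1$ consecutive keys forms a subtree exactly when its neighbors precede all of its items in rank. This has probability $\frac2{k(k+1)}$ for each of the $n-k$ interior runs and $\frac1k$ for each of the two end runs. So the expected number of items with $s_x=k$ is $\frac{2(n+1)}{k(k+1)}$. Sum over $k\ge t$ and add the root.
\end{proof}

\section{Rounded Treaps}

We first define the tree and analyze its operations. Section~\ref{sec:lower} proves the lower bound. The remaining subsections apply the two bounds to general and Zipfian distributions, to weaker oracles, and to arbitrary orderings.

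\subsection{Tree Operations}

\subsubsection{Initialization}

The first lemma turns labels into a tree. Note that $k$ labels cut $(0,1)$ into $k+1$ open \emph{gaps}, which correspond to the leaves of any search tree on the labeled items.

\begin{lemma}\label{lem:build}
Given $k$ sorted items with strictly increasing labels in $(0,1)$, one can build in $O(k)$ time a search tree with the following properties. An item whose label is a multiple of a power of two $g$ has depth at most $\log(1/g)$. The leaf of a gap $G$ has at most $2+\log(1/|G|)$ items above it.
\end{lemma}
\begin{proof}
The procedure $\textsc{Build}(A,J)$ takes a nonempty run $A$ of items and an open dyadic interval $J$. Initially $A$ contains all items and $J=(0,1)$. As root it takes the item $x\in A$ whose label is nearest to the midpoint of $J$, choosing the smaller one in a tie. It recurses on the smaller items with the left half of $J$, and on the larger items with the right half.

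We claim that in each call the labels of $A$ lie in $J$, and every gap with an endpoint in $A$ has its center in the closure of $J$. Suppose this holds for a call, and that $x$ has a successor in $A$. By the choice of $x$, the center of the gap between them is at or to the right of the midpoint of $J$. All later labels and centers are strictly to the right of it. So the claim holds for the right call, and symmetrically for the left call.

A call that creates a node of depth $h$ has $|J|=2^{1-h}$. If $J$ contains a multiple of $g$, then $g\le|J|/2$, so $h\le\log(1/g)$. If the leaf of $G$ is below the node, then $G$ has an endpoint in $A$. The claim gives $|G|/2\le|J|$, so $h\le2+\log(1/|G|)$.

A doubling search from both ends of $A$ finds $x$ in time $O(\log(2+\min\{k_1,k_2\}))$, where $k_1,k_2$ are the sizes of the two sides. These times sum to $O(k)$~\cite{Fredman}.
\end{proof}

\textbf{Blocks:} Fix $B\in\{2,3,\dots\}\cup\{\infty\}$. The \emph{level} of an item $x$ is $\lfloor\log_Bs_x\rfloor$, or $0$ if $B=\infty$. A \emph{block} is a maximal connected set of items of one level in $R$. Its \emph{exits} are the children of its items that lie outside it. Blocks are needed only for fast updates of an explicit tree. In the main case $B=\infty$ there is just one.

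\textbf{Labels:} Each item $x$ carries an independent uniform number $\theta_x\in[0,1)$. We label each block separately. Let $r$ be the root of the block. For an item $x$ and an item or leaf $v$ in the subtree of $r$, define the \emph{reserves}
\[
\rho_x=\frac14\Big(\frac{w_x}{W_r}+\frac1{s_r-1}\Big),\qquad
\bar\rho_v=\frac14\Big(\frac{W_v}{W_r}+\frac{s_v-1}{s_r-1}\Big).
\]
Thus $\bar\rho_x=\bar\rho_{x_L}+\rho_x+\bar\rho_{x_R}$. Working downward, we give each item and exit $v$ of the block an interval $I_v$, and call $f_v=|I_v|-\bar\rho_v$ its \emph{free length}. We start from $I_r=(0,1)$, so $f_r=\frac12$. At an item $x$ of the block with $I_x=(a,b)$, set
\[
\eps_x=\min\Big\{1,\sqrt{\frac{w_xs_r}{W_rs_x}}\Big\},\qquad
y_x^*=a+\bar\rho_{x_L}+u_xf_x+\frac{\rho_x}2 .
\]
Let $g_x$ be the largest power of two not exceeding $\frac12\max\{\rho_x,\eps_x\kappa_xf_x\}$. The label of $x$ and the intervals of its children are
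\[
y_x=g_x\lfloor y_x^*/g_x+\theta_x\rfloor,\qquad I_{x_L}=(a,y_x),\qquad I_{x_R}=(y_x,b).
\]
Write $\E_\theta$ for expectation over the numbers $\theta_x$ with $R$ fixed. Let $\Lambda_v$ be the sum of $\eps_x^2$ over the proper ancestors $x$ of $v$ in the block.

\begin{lemma}\label{lem:free}
Every item or exit $v$ of the block has $f_v>0$, and
\[
\E_\theta\log\frac1{f_v}\le1+\log\frac{s_r}{s_v}+\frac{\Lambda_v}{10}.
\]
\end{lemma}
\begin{proof}
This holds for $v=r$. Let $v$ be a child of $x$ and condition on $I_x$. The rounding error $\xi=y_x-y_x^*$ has mean zero, absolute value less than $g_x$, and variance at most $g_x^2/4$. With $F=f_xs_v/s_x\ge\kappa_xf_x$, the definitions give $f_v=F+\rho_x/2\pm\xi$.

If $g_x\le\rho_x/2$, then $f_v\ge F$. Otherwise $g_x\le\eps_xF/2$, and $f_v\ge F(1+\zeta)$, where $\zeta=\pm\xi/F$ satisfies $|\zeta|\le\frac12$, $\E\zeta=0$ and $\E\zeta^2\le\eps_x^2/16$. On this range $-\ln(1+\zeta)\le-\zeta+\zeta^2$. In both cases $f_v>0$, and the conditional mean of $\log(F/f_v)$ is at most $\eps_x^2(\log\mathrm e)/16\le\eps_x^2/10$. The lemma follows by induction.
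\end{proof}

In particular $y_x\in I_x$. So the labels in a block increase with the keys, and its gaps are the intervals of its exits. The \emph{rounded treap} $T_B$ is obtained from $R$ by replacing each block with the tree of Lemma~\ref{lem:build} and reattaching the exits in order. From items sorted by key, the usual stack algorithm builds $R$ in linear time, so $T_B$ can be built in $O(n)$ time.

\subsubsection{Access}

Let $K_i$ be the number of blocks that meet the path in $R$ from the root to $e_i$.

\begin{theorem}\label{thm:upper}
Depths in $T_B$ satisfy the following bounds.
\begin{enumerate}
\item[(a)] For every key order and all values of the $\theta_x$, \ $d(e_i)\le\min\{\log(W/w_i),\log n\}+4K_i$.
\item[(b)] Under a random rank ordering, $\E\,d(e_i)\le\frac12\log(iW/w_i)+3+3\,\E K_i$.
\end{enumerate}
In particular, for $B=\infty$ we have $K_i=1$ and
\[
\E\,d(e_i)\le\frac12\log\frac{iW}{w_i}+6 .
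\]
For finite $B$, we have $K_i\le1+\log_B(n+1)$ always, and $\E K_i\le2+\log_Bi$.
\end{theorem}
\begin{proof}
Fix $R$ and let $x=e_i$. The path to $x$ in $T_B$ meets the same blocks as in $R$ and leaves them through the same exits. We count the nodes that it visits in each block.

Suppose it leaves a block with root $r$ through the exit $v$. By Lemma~\ref{lem:build}, it visits $D\le2+\log(1/|I_v|)$ nodes there. Since $|I_v|\ge\bar\rho_v$,
\begin{equation}\label{eq:w1}
D\le4+\min\Big\{\log\frac{W_r}{W_v},\ \log\frac{s_r-1}{s_v-1}\Big\}.
\end{equation}
We also have $|I_v|\ge2\sqrt{f_v\bar\rho_v}\ge\sqrt{f_vW_v/W_r}$, so Lemma~\ref{lem:free} gives
\begin{equation}\label{eq:e1}
\E_\theta D\le\frac12\log\frac{s_rW_r}{s_vW_v}+\frac52+\frac{\Lambda_v}{10}.
\end{equation}

Now let $r$ be the root of the block containing $x$. There the path visits $D\le\log(1/g_x)$ nodes. Since $g_x\ge\rho_x/4$,
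\begin{equation}\label{eq:w2}
D\le4+\min\Big\{\log\frac{W_r}{w_x},\ \log(s_r-1)\Big\}.
\end{equation}
We claim that
\begin{equation}\label{eq:e2}
\E_\theta D\le\frac12\log\frac{s_rW_r}{s_xw_x}+3+\log\frac1{\kappa_x}+\frac{\Lambda_x}{10}.
\end{equation}
If $\eps_x<1$, this follows from $g_x\ge\eps_x\kappa_xf_x/4$ and Lemma~\ref{lem:free}. If $\eps_x=1$, then $W_r/w_x\le s_r/s_x$, and it follows from \eqref{eq:w2} and $\kappa_x\le\frac12$.

The bounds \eqref{eq:w1} and \eqref{eq:w2} telescope to (a). The bounds \eqref{eq:e1} and \eqref{eq:e2} telescope to
\[
\E_\theta\,d(x)\le\frac12\log\frac{(n+1)W}{s_xw_x}+\frac52K_i+\frac12+\log\frac1{\kappa_x}+\frac1{10}\sum_z\eps_z^2,
\]
where $z$ ranges over the proper ancestors of $x$ in $R$.

To bound the last sum, condition on the existence of a $k$th block on the path and on the set $S$ of items in the subtree of its root $r$. Subtree symmetry applies to $S$. An ancestor $z$ in this block has $\eps_z^2\le(w_z/W_r)(s_r/s_z)$. By Lemma~\ref{lem:random}(a) applied to $S$, the block contributes at most $\sum_{z\in S}w_z/W_r=1$ in expectation. Summing over $k$ gives $\E\sum_z\eps_z^2\le\E K_i$. Part (b) now follows from Lemma~\ref{lem:random}(b), (c) and Jensen's inequality.

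Finally, levels never increase along the path, so $K_i\le1+\lfloor\log_B(n+1)\rfloor-\lfloor\log_Bs_x\rfloor$. This gives the first bound on $K_i$, and with Lemma~\ref{lem:random}(b) it gives the second.
\end{proof}

\subsubsection{Insertions, Deletions and Weight Changes}

We store $R$ with the fields $s_x,W_x,\theta_x$, drawing $\theta_x$ when $x$ is inserted. A weight change is a deletion followed by an insertion. The tree $T_B$ is a function of the current items and their numbers $\theta_x$, so Theorem~\ref{thm:upper} holds after every update. Both representations below use $O(n)$ space. Their time bounds assume a random rank ordering and hold for updates of any rank.

\begin{theorem}\label{thm:explicit}
For finite $B$, the tree $T_B$ can be maintained explicitly in $O(B\log n)$ expected time per update.
\end{theorem}
\begin{proof}
Let $R^-$ and $R^+$ be the learned treaps without and with the updated item $x$. Let $P$ be the set of items on the search path for the key of $x$ in $R^-$. The item of rank $j$ in $R^-$ lies in $P$ with probability $2/(j+1)$, so $\E|P|=O(\log n)$. The standard treap rotations convert either tree into the other, and repair the stored fields, in $O(1+|P|)$ time. The $|P|$ subtrees hanging off the path in $R^-$ are also subtrees of $R^+$.

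Let $Q$ consist of $x$, the items of $P$, and those items of each hanging subtree that have the same level as its root. Any other item lies in a block common to $R^-$ and $R^+$. The replacement of a block depends only on the subtree of its root, so such a block needs no change. We keep a pointer from each block root to the root of its replacement. We can then rebuild and reattach the blocks made of items of $Q$ in $O(|Q|)$ time.

Condition on $P$ and on the item sets of the hanging subtrees. A hanging subtree whose root has level $k$ has fewer than $B^{k+1}$ leaves. By subtree symmetry and Lemma~\ref{lem:random}(d) with $t=B^k$, it contributes at most $2B$ items to $Q$ in expectation. Hence $\E|Q|=O(B\log n)$.
\end{proof}

For example, suppose that the size never exceeds $n_0$, and take $B=\lceil n_0^{\delta}\rceil$ with $\delta>0$. Then updates take $O(n_0^\delta\log n_0)$ expected time, and $\E\,d(e_i)\le\frac12\log(iW/w_i)+9+3/\delta$. If comparisons are the cost of interest, as in~\cite{LLW}, no tradeoff is needed.

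\begin{theorem}\label{thm:implicit}
Storing only $R$, one can support updates in $O(\log n)$ expected time, and searches that make exactly the key comparisons of a search in $T_\infty$ in $O(\log^2n)$ expected time.
\end{theorem}
\begin{proof}
Updates to $R$ are as above. A search simulates the calls $\textsc{Build}(A,J)$ on its path, representing $A$ as a range of positions in sorted order. Intervals and labels can be computed in constant time per step while descending $R$, and labels increase with keys. One descent therefore finds the position of the label nearest to the midpoint of $J$ among all items. If this position is outside $A$, we replace it by the nearer end of $A$. The result is the root chosen by \textsc{Build}. A second descent, guided by subtree sizes, fetches its key, which we compare with the query. Neither descent compares keys. There are at most $\log n+4$ rounds by Theorem~\ref{thm:upper}(a), and each takes time proportional to the height of $R$.
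\end{proof}

\subsubsection{Other Operations}

Since $T_B$ is a search tree on the original keys, predecessor, successor, order-statistic and range-counting queries reduce in the usual way to one or two searches. In the explicit version, $Q$ is closed under taking ancestors in $T_B$, so subtree counts and sums can be repaired within the stated update time.

\subsection{A Matching Lower Bound}\label{sec:lower}

A \emph{rule} assigns a search tree on $e_1,\dots,e_n$ to each key order. It may be randomized and may take unlimited time.

\begin{theorem}\label{thm:lower}
For every rule there are numbers $q_1\ge\dots\ge q_n>0$ with $\sum_mq_m\le1$ such that, under a random rank ordering, every $m\le n$ satisfies
\[
\frac1m\sum_{j\le m}\E\,d(e_j)\ge\frac12\log\frac m{q_m}-64 .
\]
\end{theorem}

We generate the ordering from independent uniform keys $X_1,\dots,X_n\in(0,1)$. In the tree chosen by the rule, label the root $\frac12$, and give the children of a node of depth $h$ and label $y$ the labels $y\pm2^{-h-1}$. The labels increase with the keys, and the label $y_j$ of $e_j$ is a multiple of $2^{-d(e_j)}$. We add two sentinels, one with key and label $0$ and one with key and label $1$.

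Let $a(j)$ and $b(j)$ index the predecessor and successor of $e_j$ among $e_1,\dots,e_{j-1}$ and the sentinels. Define
\[
\ell_j=X_{b(j)}-X_{a(j)},\quad \mu_j=y_{b(j)}-y_{a(j)},\quad
U_j=\frac{X_j-X_{a(j)}}{\ell_j},\quad V_j=\frac{y_j-y_{a(j)}}{\mu_j}.
\]
Given $X_1,\dots,X_{j-1}$ and the gap into which $X_j$ falls, $U_j$ is uniform on $(0,1)$. There are $j$ such gaps, so $\E[1/\ell_j]=j$. The labels, in contrast, may depend on all the keys.

The quantity $\Delta_j=\mu_j|U_j-V_j|$ is the distance from $y_j$ to the value suggested by linear interpolation. We show first that these deviations share a bounded budget, and then that short labels require large deviations.

\begin{lemma}\label{lem:budget}
Let $h_j=\sqrt{\ell_j\mu_j}\,(U_j-V_j)^2$. Then $\sum_jh_j\le2$ in every outcome.
\end{lemma}
\begin{proof}
Insert the items in order of rank, and track the sum over all gaps of $\sqrt{\ell\mu}$, where $\ell$ and $\mu$ are the key length and label length of the gap. The sum starts at $1$ and stays nonnegative. Write $U_j=\sin^2\phi$ and $V_j=\sin^2\psi$ with $\phi,\psi\in(0,\pi/2)$. Inserting $e_j$ lowers the sum by $\sqrt{\ell_j\mu_j}\,(1-\cos(\phi-\psi))$. This is at least $h_j/2$, because
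\[
(U_j-V_j)^2=\sin^2(\phi-\psi)\sin^2(\phi+\psi)\le2(1-\cos(\phi-\psi)).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bits}
For all integers $1\le m\le n$ and $t\ge0$,
\[
\E\sum_{j\le m}\max\{t-d(e_j),0\}\le21m+3\,\E\sum_{j\le m}\log(1+4^t\Delta_j^2).
\]
\end{lemma}
\begin{proof}
Put $N_j=\lfloor2^ty_j\rfloor$, so that the sentinels receive $0$ and $2^t$, and put $M_j=N_{b(j)}-N_{a(j)}$. Define integers $z_j$ by
\begin{equation}\label{eq:rec}
N_j=N_{a(j)}+\lfloor U_jM_j\rfloor+z_j .
\end{equation}
The number $N_j-(1-U_j)N_{a(j)}-U_jN_{b(j)}$ is within $1$ of $2^t\mu_j(V_j-U_j)$. Hence $|z_j|\le2^t\Delta_j+2$. Let $L=\E\sum_{j\le m}\log(1+|z_j|)$.

Call a pair of integers $(j,k)$ a \emph{hit} if $j\le m$ and $1\le k\le t-d(e_j)$. We must bound the expected number of hits. For a hit, $N_j$ equals $2^ty_j$ and is divisible by $2^k$. The hit is \emph{wide} if $M_j\ge2^k$, and \emph{narrow} otherwise.

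\emph{Wide hits.} Let $\nu_j$ be the number of $k\ge1$ such that $2^k$ divides $N_j$ and $2^k\le M_j$. There are at most $\sum_j\nu_j$ wide hits. To handle the dependence of the labels on later keys, we sum over all possible vectors $z$.

For a fixed $z\in\mathbb Z^m$, use \eqref{eq:rec} as a recursive definition of integers $N_j^z$ and $M_j^z$, and define $\nu_j^z$ from them as above. These depend only on $X_1,\dots,X_j$. Condition on $X_1,\dots,X_{j-1}$ and the gap of $X_j$, which fixes $M=M_j^z$. If $M\le1$, then $\nu_j^z=0$. Otherwise $N_j^z$ is uniform on $M$ consecutive integers. So $\nu_j^z\ge k$ has probability at most $\lceil M/2^k\rceil/M\le2^{1-k}$ if $2^k\le M$, and probability zero if $2^k>M$. The conditional mean of $2^{\nu_j^z/2}$ is therefore at most
\[
1+\sum_{k\ge1}\big(2^{k/2}-2^{(k-1)/2}\big)2^{1-k}=1+\sqrt2 .
\]
Consequently the random variable
\[
Z=\sum_{z\in\mathbb Z^m}\ \prod_{j\le m}\frac{2^{\nu_j^z/2}}{(1+|z_j|)^2}
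\]
has mean at most $\big((1+\sqrt2)(\pi^2/3-1)\big)^m\le8^m$, and so $\E\log Z\le3m$. The actual vector $z$ contributes one term to $Z$, and for it $\nu_j^z=\nu_j$. Taking the logarithm of that term gives $\E\sum_j\nu_j\le6m+4L$.

\emph{Narrow hits.} Let $R_m$ be the learned treap on $e_1,\dots,e_m$. For a narrow hit $(j,k)$, let $e_c$ be the first item on the path from the root of $R_m$ to $e_j$ with $M_c<2^k$. Since $M_1=2^t\ge2^k$, it has a parent $e_v$, and
\begin{equation}\label{eq:cross}
M_c+1\le2^k\le M_v .
\end{equation}
The range $[N_{a(c)},N_{b(c)}]$ contains at most one multiple of $2^k$, and this multiple is $2^ty_j$. So the pair $(c,k)$ determines the hit, and it suffices to count the pairs that satisfy \eqref{eq:cross}.

If $e_c$ is the left child of $e_v$, then $M_c=\lfloor U_vM_v\rfloor+z_v$, and so
\[
U_vM_v\le M_c+1+|z_v|\le(M_c+1)(1+|z_v|).
\]
Thus at most $1+\log((1+|z_v|)/U_v)$ values of $k$ satisfy \eqref{eq:cross}. For the right child, $M_c=M_v-\lfloor U_vM_v\rfloor-z_v$, and the same bound holds with $1-U_v$ in place of $U_v$. Now sum over $v\le m$ and use $\E\log(1/U_v)=\E\log(1/(1-U_v))=\log\mathrm e$. The expected number of narrow hits is at most $(2+2\log\mathrm e)m+2L\le5m+2L$.

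Altogether we expect at most $11m+6L$ hits. Finally, $(1+|z_j|)^2\le(3+2^t\Delta_j)^2\le10(1+4^t\Delta_j^2)$, and $3\log10<10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define
\[
q_m=\frac14\sum_{j=1}^n\frac{j\,\E h_j}{\max\{j,m\}^2}.
\]
This sequence is nonincreasing. It is positive because $V_1$ is rational and $U_1$ almost surely is not. Since $\sum_{m\ge1}j/\max\{j,m\}^2\le2$, Lemma~\ref{lem:budget} gives $\sum_mq_m\le1$.

Fix $m$ and take $t=\lfloor\frac12\log(m/q_m)\rfloor\ge0$. From $\Delta_j^2=h_j\mu_j^{3/2}\ell_j^{-1/2}$ we obtain, for $j\le m$,
\[
1+4^t\Delta_j^2\le\Big(1+\frac{jh_j}{mq_m}\Big)\cdot\frac mj\cdot\Big(1+\frac1{m\ell_j}\Big)^{1/2}\cdot(1+m\mu_j)^{3/2}.
\]
Write $\langle\cdot\rangle$ for the expectation averaged over $j\le m$. We have
\[
\Big\langle\frac{jh_j}{mq_m}\Big\rangle\le4,\qquad
\Big\langle\log\frac mj\Big\rangle\le\log\mathrm e,\qquad
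\Big\langle\frac1{m\ell_j}\Big\rangle\le1 .
\]
For the last factor, let $\sigma_j\ge2$ be the number of leaves below $e_j$ in $R_m$. If two items have the same value of $\sigma_j$, then neither is an ancestor of the other, so their intervals $(y_{a(j)},y_{b(j)})$ are disjoint. Hence $\sum_{j\le m}\mu_j/\sigma_j^2\le\sum_{\sigma\ge2}\sigma^{-2}<1$. Also $\E\sigma_j\le2m/j$ by Lemma~\ref{lem:random}(a). Jensen's inequality now gives
\[
\langle\log(1+m\mu_j)\rangle\le2\langle\log\sigma_j\rangle+\langle\log(1+m\mu_j/\sigma_j^2)\rangle\le2(1+\log\mathrm e)+1 .
\]
Combining the four factors, again by Jensen's inequality,
\[
\langle\log(1+4^t\Delta_j^2)\rangle\le\log5+\log\mathrm e+\tfrac12+\tfrac32(3+2\log\mathrm e)<14 .
\]
By Lemma~\ref{lem:bits}, $\langle d(e_j)\rangle\ge t-63\ge\frac12\log(m/q_m)-64$.
\end{proof}

Together, the two bounds describe the achievable depths by a quadratic analogue of Kraft's inequality.

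\begin{corollary}\label{cor:kraft}
Let $b_1\le\dots\le b_n$, and assume a random rank ordering. If some rule has $\E\,d(e_i)\le b_i$ for all $i$, then $\sum_ii\,4^{-(b_i+64)}\le1$. Conversely, if $\sum_ii\,4^{-b_i}\le1$, then some rule has $\E\,d(e_i)\le b_i+7$ for all $i$.
\end{corollary}
\begin{proof}
In the first case, Theorem~\ref{thm:lower} gives $m\,4^{-(b_m+64)}\le q_m$. For the converse, use $T_\infty$ with $w_i=\max_{j\ge i}j4^{-b_j}$. For $j\ge i$, monotonicity of $b$ gives $j4^{-b_j}\le2\sum_{j/2\le k\le j}4^{-b_k}\le2\sum_{k\ge i/2}4^{-b_k}$. Hence $W\le4\sum_kk4^{-b_k}\le4$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\subsection{General Distributions}

Suppose that $e_i$ is requested with probability $p_i$. The cost of a tree is $\sum_ip_i\,d(e_i)$. Let $\OPT(p)$ be the least cost of any search tree for the given key order, and let $\Ent(p)=\sum_ip_i\log(1/p_i)$. Put
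\[
\Psi(p)=\frac12\Big(\Ent(p)+\sum_ip_i\log i\Big).
\]

\begin{theorem}\label{thm:opt}
For every distribution $p_1\ge\dots\ge p_n>0$, under a random rank ordering,
\[
\Psi(p)-64\le\E\,\OPT(p)\le\Psi(p)+6 .
\]
The tree $T_\infty$ with $w=p$ meets the upper bound.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:lower} to a rule that chooses an optimal tree, and put $\gamma_j=\E\,d(e_j)-\frac12\log(j/q_j)+64$. Since $j/q_j$ is increasing, every prefix sum of $\gamma$ is nonnegative. With $p_{n+1}=0$,
\[
\sum_jp_j\gamma_j=\sum_m(p_m-p_{m+1})\sum_{j\le m}\gamma_j\ge0 .
\]
It remains to use Gibbs' inequality, $\sum_jp_j\log(1/q_j)\ge\Ent(p)$.
\end{proof}

\subsection{Zipfian Distributions}

\begin{corollary}
For $p_i=1/(iH_n)$ and a random rank ordering, both $T_\infty$ with $w=p$ and the optimal tree have expected cost $\frac12\log n+\frac12\log\log n\pm O(1)$.
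\end{corollary}
\begin{proof}
We have $\sum_{i\le n}(\ln i)/i=\frac12\ln^2n+O(1)$ and $H_n=\ln n+O(1)$. So $\sum_ip_i\log i=\frac12\log n+O(1)$, and the entropy exceeds this by $\log H_n$. Apply Theorem~\ref{thm:opt}.
\end{proof}

On this distribution the learned treap costs $\ln n+O(1)\approx0.69\log n$~\cite{LLW}. Every leaf-oriented binary tree, including that of~\cite{GILMN}, costs at least the entropy, which is $\frac12\log n+\log\log n-O(1)$. The saving also holds item by item: our bound for $e_i$ is $\log i+\frac12\log H_n+6$, while $\log(1/p_i)=\log i+\log H_n$.

\subsection{Noisy Oracles}

Theorem~\ref{thm:upper} does not require correct predictions. Let item $x$ have true probability $p_x$ and true rank $r_x$, and let its predicted probability and rank be $\hat p_x=w_x/W$ and $\hat r_x$. Suppose that all these values are independent of the random key order. Averaging Theorem~\ref{thm:upper} over $p$ bounds the expected cost of $T_\infty$ by
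\[
\Psi(p)+\frac12\sum_xp_x\log\frac{p_x}{\hat p_x}+\frac12\sum_xp_x\log\frac{\hat r_x}{r_x}+6,
\]
where $\Psi(p)$ uses the true ranks. Errors of a constant factor in probabilities and ranks thus cost an additive constant. Under arbitrary predictions, no search makes more than $\log n+4$ comparisons.

\subsection{Oracles That Predict Only Ranks}

\begin{corollary}\label{cor:rank}
Assume a random rank ordering.
\begin{enumerate}
\item[(a)] There are weights depending only on rank for which $T_\infty$ satisfies, for all $n\ge i\ge4$,
\[
\E\,d(e_i)\le\log i+\tfrac12\log\log i+\log\log\log i+O(1).
\]
\item[(b)] There is no constant $c$ such that, for every $n$, some rule has $\E\,d(e_i)\le\log i+\frac12\log\log(i+1)+c$ for all $i$.
\item[(c)] Define the regret of a rule as the maximum, over nonincreasing distributions $p$, of its expected cost minus $\E\,\OPT(p)$. The least possible regret is $\frac12\log H_n\pm O(1)$.
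\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $1/w_i=i\log(i+3)\,(\log\log(i+3))^2$, so that $W=O(1)$. Part (b) follows from Corollary~\ref{cor:kraft}, because $\sum_i1/(i\log(i+1))$ diverges.

For (c), the weights $w_i=1/i$ give expected cost at most $\sum_ip_i\log i+\frac12\log H_n+6$. The $i$th smallest depth in any tree is at least $\log i$, so $\OPT(p)\ge\sum_ip_i\log i$. Conversely, take any rule and its sequence $q$ from Theorem~\ref{thm:lower}. Some $m$ has $q_m\le1/(mH_n)$. If $p$ is uniform on $e_1,\dots,e_m$, the rule has expected cost at least $\log m+\frac12\log H_n-64$, whereas $\OPT(p)\le\log m+1$.
\end{proof}

With the weights of (a) and a constant $B$, Theorem~\ref{thm:explicit} gives an explicit tree with the $O(\log n)$ expected update time of the learned treap. Its expected depth is at most $(1+3/\log B+o(1))\log i$.

\subsection{Arbitrary Rank Orderings}

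The same tree is also optimal, up to an additive constant, among nondecreasing worst-case depth bounds. Suppose that the keys increase with rank, and that some tree has $d(e_i)\le b_i$ with $b_1\le\dots\le b_n$. The leaf immediately before $e_i$ is a child of $e_{i-1}$ or $e_i$, so it has at most $b_i$ items above it. Kraft's inequality gives $\sum_i2^{-b_i}\le1$. By Theorem~\ref{thm:upper}(a), the tree $T_\infty$ with $w_i=2^{-b_i}$ then has $d(e_i)\le b_i+4$ on every key order.

\section{Conclusion}

Up to additive constants, nondecreasing depth bounds $b_i$ can be guaranteed on every key order exactly when $\sum_i2^{-b_i}\le1$. We have shown that they can be met in expectation under a random rank ordering exactly when $\sum_ii\,4^{-b_i}\le1$. The rounded treap attains both limits without being told which case it is in.

The results are asymptotic. We have not optimized the constants or run experiments, and for small $i$ the bound $2H_i-1$ is smaller than ours. It remains open whether an explicit tree can have expected depth $\frac12\log(iW/w_i)+O(1)$ with polylogarithmic update time. Our explicit tree needs a small polynomial update time for this, while our implicit tree spends additional arithmetic on each search.

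\end{document}
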